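# The Best Approximation Ratio of Min-Max Belief Propagation on Convex Models of Weighted Min-Max Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Guo, Gutin, Zhang and Zhang showed that min-max belief propagation (BP) solves the weighted min-max flow ($\mathcal{WMMF}$) problem in $O(n)$ iterations when the optimum is unique. We determine how well one run of BP can do without uniqueness if its factor graph may be redesigned. We allow any *convex model*: a factor graph with auxiliary real variables and convex factors that admits every $s$–$t$ path and does not depend on the weights. For unit flows in the complete digraph of order $n$, we prove that the best approximation ratio of the BP value, over all models of size at most $2^{n^c}$ and width at most $n^c$, is $n^{\Theta(\log n)}$, where $c=1/70$. The lower bound holds for arbitrarily many iterations if the variables are scalar. It holds for $2^{n^c}$ iterations if they are vectors, as in generalized BP. The upper bound is attained in $O(\log n)$ iterations by a linear model of size $O(n^3\log n)$.

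**Key words.** Belief propagation, min-max flow, extended formulation, approximation ratio, monotone circuit.

## 1. Introduction

Belief propagation (BP) is a message-passing method that is exact on trees and is used as a heuristic on graphical models with cycles. For a few optimization problems it is provably correct in spite of the cycles. Bayati et al. [2] established this for bipartite maximum weight matching, and Gamarnik et al. [10] for minimum cost flow. Both results assume a unique optimum and give a pseudo-polynomial number of iterations.

Dai et al. [8] asked which problems BP can solve in fully polynomial time. They studied the weighted min-max flow ($\mathcal{WMMF}$) problem of Ichimori et al. [12], and showed that min-max BP finds a unique optimum within $n/2$ iterations. Uniqueness is a much stronger assumption here than for a linear objective. A min-max objective ignores the flow away from the bottleneck, so a small perturbation of the weights does not in general remove ties.

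The usual remedy for a failure of BP is to change the factor graph. One adds valid inequalities, introduces auxiliary variables, or passes messages about clusters of variables [20]. It is therefore natural to ask whether some such model makes min-max BP exact for all weights, or at least a good approximation.

The closest earlier results come from circuit complexity. Bessiere et al. [5] showed that propagation over explicitly listed finite domains has the power of monotone Boolean circuits. Such circuits cannot efficiently recognize perfect matchings, by theorems of Razborov [19] and Cavalar et al. [6]. Lower bounds are also known for monotone real circuits [15], for approximation by tropical circuits [13], and for tropical circuits with scalar multiplication [11].

Two obstacles separate these results from our question. First, propagation over the reals need not terminate, so its limit cannot be unrolled into a circuit. Second, the value of a bottleneck path approximates the optimum for unit flows within a factor $n^2$, and it can be compared with a threshold by a small monotone circuit. Monotonicity alone therefore cannot force a superpolynomial ratio.

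In this paper, we determine the best ratio up to a constant in the exponent. Consider unit flows in the complete digraph and convex models that are independent of the weights. We prove that the ratio is $n^{\Omega(\log n)}$ for all models of size $2^{n^c}$ and width $n^c$. This holds for any number of iterations with scalar variables, and for $2^{n^c}$ iterations with vector variables. A model of polynomial size attains $n^{O(\log n)}$. Thus, in the worst case, BP on every model in this range is far less accurate than a single bottleneck path.

The main step is a theorem about arbitrary convex sets. Convexity lets us apply one monotone lower bound $\Theta(\log n)$ times in succession, gaining a polynomial factor each time. The halving of paths in this argument goes back to the depth lower bound of Karchmer and Wigderson [14].

Section 2 states the problem. Section 3 defines convex models, describes BP on them, and states the results. Section 4 contains the proofs, and Section 5 concludes.

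## 2. Definitions and Problem Statement

Let $G_n=(V,E)$ be the complete digraph on $n$ vertices, with source $s$ and sink $t$. Let $E_i^+$ and $E_i^-$ be the sets of arcs leaving and entering $i$. For weights $w\in\mathbb R_+^E$, we consider

$$\mathrm{OPT}(w)=\min\ \max_{e\in E}w_ex_e \tag{I}$$

$$\text{s.t.}\quad \sum_{e\in E_i^+}x_e-\sum_{e\in E_i^-}x_e=\begin{cases}1,&i=s,\\-1,&i=t,\\0,&\text{otherwise,}\end{cases}\qquad 0\le x_e\le 1. \tag{1}$$

This is a special case of $\mathcal{WMMF}$ as defined in [8]: attach a new source and a new sink by arcs of capacity $1$ and weight $0$.

A *path vector* is the incidence vector of a directed $s$–$t$ path. Some optimal solution of (I) is a convex combination of path vectors. A *cut* is a set $A\subset V$ with $s\in A$ and $t\notin A$, and $\partial A$ denotes the set of arcs between $A$ and $V\setminus A$ in either direction. If $w$ is the indicator of $\partial A$, then $\mathrm{OPT}(w)\ge n^{-2}$.

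Logarithms are binary, and $\mathbf 1$ is the all-ones vector.

## 3. BP Algorithm for Convex Models of $\mathcal{WMMF}$

### 3.1. Convex models

A *convex factor graph* $\Phi$ has finitely many variables and factors. Variable $j$ takes a value $y_j\in\mathbb R^{d_j}$, and is *scalar* if $d_j=1$. The variables include a scalar $y_e=x_e$ for each arc $e$. A factor has a scope $\alpha$, which is a set of variables, and imposes $y_\alpha\in K_\alpha$ for a convex set $K_\alpha$. It is *linear* if its variables are scalar and $K_\alpha$ is a hyperplane or a closed half-space.

The *size* $N$ of $\Phi$ is the number of variables plus the sum of $|\alpha|$ over the linear factors. The *width* $\Delta$ is the least integer $\Delta\ge2$ that bounds every $d_j$ and the affine dimension of $K_\alpha$ for every nonlinear factor. Linear factors may have any arity. We do not restrict the number of nonlinear factors, their description length, or the precision of any coefficient.

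We call $\Phi$ a *convex model* of $G_n$ if every path vector extends to an assignment satisfying all factors. The factor graph of [8], which consists of the equations in (1), is a model of size $O(n^2)$ and width $2$. Every linear extended formulation of (1) is also a model. A cluster of variables can be treated as one vector variable.

### 3.2. Algorithm and results

As in [8], the weights enter through the functions $\phi_e(y)=w_ey$ for $y\in[0,1]$ and $\phi_e(y)=+\infty$ otherwise. For every other variable, put $\phi_j=0$. An empty maximum is $0$, and an empty infimum is $+\infty$.

**Algorithm 1** Min-Max BP on a convex model

1. Initialize $m^0_{\alpha\to j}=0$ for all $j\in\alpha$.
2. For $\tau=1,2,\dots$, update
$$m^\tau_{j\to\alpha}(y)=\max\Big\{\phi_j(y),\ \max_{\beta\ni j,\ \beta\ne\alpha}m^{\tau-1}_{\beta\to j}(y)\Big\},$$
$$m^\tau_{\alpha\to j}(y)=\inf\Big\{\max_{l\in\alpha\setminus j}m^\tau_{l\to\alpha}(y_l):\ y_\alpha\in K_\alpha,\ y_j=y\Big\}.$$
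3. Form the beliefs $b_j^\tau=\max\{\phi_j,\ \max_{\alpha\ni j}m^\tau_{\alpha\to j}\}$.
4. Return the value $\lambda^\tau(w)=\max_j\inf_y b^\tau_j(y)$ and, where they exist, estimates $\widehat x_e^{\,\tau}\in\arg\min b^\tau_e$.

On the model (1), this is the algorithm of [8] up to a shift in the iteration count. On every model, $\lambda^\tau(w)\le\mathrm{OPT}(w)$. Indeed, an optimal convex combination of paths extends to a satisfying assignment, and by induction all messages are at most $\mathrm{OPT}(w)$ at that assignment. The *approximation ratio* is the least $K$ such that $\mathrm{OPT}(w)\le K\lambda^\tau(w)$ for all $w$.

**Theorem 1** *Let $c=1/70$ and let $n$ be sufficiently large. For every convex model of $G_n$ of size at most $2^{n^c}$ and width at most $n^c$, there is a cut $A$ such that the indicator $w$ of $\partial A$ satisfies*
$$\lambda^\tau(w)\le n^{-c\log n}\,\mathrm{OPT}(w)$$
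*for all $\tau\le2^{n^c}$. Any estimates returned satisfy $\sum_{e\in\partial A}\widehat x_e^{\,\tau}\le n^{-c\log n}$. If all variables are scalar, both conclusions hold for every $\tau$.*

**Theorem 2** *There is a convex model of $G_n$ with scalar variables, linear factors and size $O(n^3\log n)$ such that $\mathrm{OPT}(w)\le n^{\lceil\log n\rceil}\lambda^\tau(w)$ for all $w\in\mathbb R_+^E$ and all $\tau\ge2\lceil\log n\rceil+1$.*

Theorem 1 rests on a statement that does not mention BP. A *monotone circuit on $\mathbb R_+^E$* has binary AND and OR gates. Its inputs are constants and tests of the form $u_e\ge\theta$. A set $\mathcal U\subseteq\mathbb R_+^E$ is *$(M,\delta)$-testable* if, for every finite $U\subseteq\mathcal U$, some monotone circuit with at most $M$ gates

- accepts every $u\in U$, and
- accepts $v\in\mathbb R_+^E$ only if $v+\delta\mathbf 1\in\mathcal U$.

**Theorem 3** *Let $D$ be a sufficiently large integer, $k=2^D$, $\delta=k^{-D}/D$ and $n\ge2k^8+2$. Suppose that $\mathcal U\subseteq\mathbb R_+^E$ is convex, upward closed and $(2^k,\delta)$-testable, and contains every path vector. Then there are $u\in\mathcal U$ and a cut $A$ with $u_e\le2k^{-D}$ for all $e\in\partial A$.*

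## 4. Proof of the Lower and Upper Bounds

We first prove Theorem 3. We then show that it applies to BP with scalar variables, regardless of the number of iterations. Finally, we prove Theorems 1 and 2.

### 4.1. Convex sets with small monotone circuits

We use the robust sunflower lemma of Alweiss et al. [1], with the improvements of [16, 3]; see also [7].

**Lemma 4** *There is a constant $c_0$ with the following property. Let $p,\varepsilon\in(0,1/2]$. Every family of more than $(c_0p^{-1}\log(\ell/\varepsilon))^\ell$ sets of size $\ell$ has a subfamily $\mathcal S$, with $|\mathcal S|\ge2$ and intersection $Y$, such that a random set containing each element independently with probability $p$ contains $X\setminus Y$ for some $X\in\mathcal S$ with probability at least $1-\varepsilon$.*

Put $h=k^7$. Let $C$ contain each vertex of $K_{h,h}$ independently with probability $p=1/(4k)$, and let $H_C$ be the set of edges with exactly one end in $C$. The next lemma adapts the argument of Cavalar et al. [6] to this biased distribution.

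**Lemma 5** *Let $k$ be sufficiently large. If a monotone Boolean circuit with at most $2^k$ gates accepts at least half of the perfect matchings of $K_{h,h}$, then it accepts $H_C$ with probability at least $1-2^{-k}$.*

*Proof.* Set $\varepsilon=2^{-2k}(h^2+1)^{-4k}$ and $\rho=(4kc_0p^{-1}\log(8k/\varepsilon))^2$. Then $\rho=O(k^6\log^2k)$, so $2\rho/h\le1/8$.

Consider a family of more than $\rho^j$ matchings with $j$ edges each, where $1\le j\le4k$. We claim that it has a subfamily $\mathcal S$, with $|\mathcal S|\ge2$ and a common submatching $M_0$, such that
$$\Pr[\,M\setminus M_0\subseteq H_C\text{ for some }M\in\mathcal S\,]\ge1-\varepsilon. \tag{2}$$

Label the vertices at random with $1,\dots,j$. Call a matching *aligned* if each label appears on both ends of one of its edges. Each matching is aligned with probability at least $j^{-2j}$, so some labelling aligns more than $(c_0p^{-1}\log(2j/\varepsilon))^{2j}$ members. Aligned matchings are determined by their vertex sets. Apply Lemma 4 to these vertex sets to obtain $\mathcal S$ and $Y$, and let $M_0$ join the pairs of equally labelled vertices of $Y$.

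Condition on $C\cap Y$, and define *good* vertices outside $Y$ as follows.

- If a label does not occur in $Y$, its left vertices are good when they lie in $C$, and its right vertices are good when they do not.
- If a label occurs at exactly one $y\in Y$, another vertex with this label is good when exactly one of it and $y$ lies in $C$.
- All remaining vertices are good.

Vertices are good independently, each with probability at least $p$. If all vertices of $M\in\mathcal S$ outside $Y$ are good, then $M\setminus M_0\subseteq H_C$. This proves (2).

Now use Razborov's approximation method [19]. A family of matchings *accepts* a graph if the graph contains one of its members. Represent the inputs of the circuit exactly by such families. At an OR gate, take the union of the two families. At an AND gate, take all pairwise unions that are matchings. Then, while some size $j\ge1$ has more than $\rho^j$ members, replace a subfamily as in (2) by $M_0$. Finally, discard the members with more than $2k$ edges.

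Each replacement shrinks the family, so there are at most $(h^2+1)^{4k}$ replacements per gate. Only a replacement can cause a false acceptance of $H_C$. By (2), the probability that the output family accepts $H_C$ while the circuit rejects it is at most $2^k2^{-2k}=2^{-k}$.

Only a discard can cause a false rejection of a perfect matching. A uniform perfect matching contains a given matching of $j\le4k$ edges with probability at most $(2/h)^j$. False rejections therefore have probability at most $2^k\sum_{j>2k}8^{-j}\le2^{-k}$, and the output family accepts at least a fraction $1/2-2^{-k}$ of the perfect matchings. Its nonempty members account for a fraction at most $\sum_{j\ge1}8^{-j}=1/7$. Hence it contains the empty matching and accepts every $H_C$. □

**Proof of Theorem 3:** A *frame* is a pair $(A,B)$ of disjoint vertex sets with $s\in A$ and $t\in B$. The other vertices are *free*. Let $\chi_{A,B}$ be the indicator of the arcs inside $A$ or inside $B$.

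A *bridge* of length $\ell$ is a sequence of $\ell$ distinct free vertices. Its arcs are those from each vertex of the sequence to the next, all arcs from $A$ to its first vertex, and all arcs from its last vertex to $B$. A *bundle* $\mathcal P$ is an ordered tuple of $k^6$ disjoint bridges of equal length. Let $\psi_{A,B}(\mathcal P)$ be the indicator of their arcs, and put
$$u_d(A,B,\mathcal P)=\chi_{A,B}+k^{-d}\psi_{A,B}(\mathcal P)+d\delta\mathbf 1 .$$

Let $\ell_d=k/2^d$ and $\varepsilon_d=(4k)^d2^{-k}$. We prove the following claim for $d=0,\dots,D$.

*There is a frame $(A,B)$ with at least $2h\ell_d$ free vertices such that a uniformly random bundle $\mathcal P$ of length $\ell_d$ satisfies $\Pr[u_d(A,B,\mathcal P)\notin\mathcal U]\le\varepsilon_d$.*

For $d=0$, take $A=\{s\}$ and $B=\{t\}$. Every $u_0(A,B,\mathcal P)$ dominates a path vector and so lies in $\mathcal U$.

Suppose that the claim holds for some $d<D$. We first use convexity to spread the capacity over $k$ times as many bridges. We then use Lemma 5 to return to $k^6$ bridges, of half the length, without raising their capacity.

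Choose uniformly at random $2h$ disjoint sequences $P_1,\dots,P_h,Q_1,\dots,Q_h$ of $\ell_d/2$ free vertices each. We call them *halves* and identify them with the vertices of $K_{h,h}$. For a set $H$ of edges of $K_{h,h}$, let $\psi(H)$ be the indicator of

- the arcs between consecutive vertices of each half;
- the arcs from $A$ to the first vertex of each $P_i$, and from the last vertex of each $Q_j$ to $B$;
- the arc from the last vertex of $P_i$ to the first vertex of $Q_j$, for each $ij\in H$.

Put $v(H)=\chi_{A,B}+k^{-d-1}\psi(H)+d\delta\mathbf 1$.

Fix a perfect matching $\pi$. The concatenations $P_iQ_{\pi(i)}$ are $h=k\cdot k^6$ uniformly random disjoint bridges of length $\ell_d$. Divide them, by index, into $k$ bundles. Then $v(\pi)$ is the average of the $k$ corresponding vectors $u_d$. Convexity gives $\Pr[v(\pi)\notin\mathcal U]\le k\varepsilon_d$. By Markov's inequality, with probability at least $1-2k\varepsilon_d$ over the halves, we have $v(\pi)\in\mathcal U$ for at least half of all $\pi$.

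Fix such halves, and apply testability to the vectors $v(\pi)$ that lie in $\mathcal U$. Every test on $v(H)$ is either constant or the indicator of an edge of $H$. Lemma 5 therefore gives $v(H_C)+\delta\mathbf 1\in\mathcal U$ with probability at least $1-2^{-k}$, where $C$ is independent of the halves. Moreover, $\mathbb E|C|=k^6/2$, so Chernoff's bound gives $\Pr[|C|>k^6]\le2^{-k}$. Altogether,
$$|C|\le k^6\quad\text{and}\quad v(H_C)+\delta\mathbf 1\in\mathcal U \tag{3}$$
hold except with probability $2k\varepsilon_d+2\cdot2^{-k}\le\varepsilon_{d+1}$.

Obtain $A'$ from $A$ by adding the vertices of all $P_i\notin C$. Obtain $B'$ from $B$ by adding the vertices of all $Q_j\notin C$. At least $h\ell_d=2h\ell_{d+1}$ vertices remain free. Let $\mathcal P'$ consist of the halves in $C$, completed to a bundle by further uniformly random disjoint bridges. If $|C|>k^6$, take the first $k^6$ halves in $C$ instead. Conditionally on $C$ and on the halves outside $C$, the bundle $\mathcal P'$ is uniform for the frame $(A',B')$.

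Assume (3), and consider the arcs counted by $\psi(H_C)$. An arc of the first two kinds lies inside $A'$ or inside $B'$ if its half is outside $C$. Otherwise it is an arc of that half, regarded as a bridge. An arc of the third kind has exactly one of its two halves in $C$. It thus goes from the end of a bridge $P_i$ to $B'$, or from $A'$ to the start of a bridge $Q_j$. Since $\psi(H_C)$ and $\chi_{A,B}$ have disjoint supports,
$$v(H_C)+\delta\mathbf 1\le u_{d+1}(A',B',\mathcal P').$$
The right-hand side therefore lies in $\mathcal U$. By averaging, some fixed frame $(A',B')$ satisfies the claim for $d+1$.

Finally, $\varepsilon_D=2^{D(D+2)-k}<1$, so some $u=u_D(A,B,\mathcal P)$ lies in $\mathcal U$. On $\partial A$ its entries are at most $k^{-D}+D\delta=2k^{-D}$. □

### 4.2. BP with scalar variables

Throughout this subsection all variables of $\Phi$ are scalar. A *box* is a product $I=\prod_jI_j$ of nonempty compact intervals. It is *consistent* if $I_e\subseteq[0,1]$ for all arcs $e$ and
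$$\mathrm{proj}_j(K_\alpha\cap I_\alpha)=I_j\qquad\text{for all factors }\alpha\text{ and all }j\in\alpha.$$
Let $\mathcal U(\Phi)$ be the set of $u\in\mathbb R_+^E$ for which some consistent box has $\max I_e\le u_e$ for all $e$.

The reduction of min-max inference to constraint satisfaction at a threshold is studied in [18], and [4] describes fixed points of interval propagation by linear inequalities. We need the following elementary facts.

**Lemma 6** *The set $\mathcal U(\Phi)$ is convex and upward closed. If $\Phi$ is a model, it contains all path vectors. If $u\in\mathcal U(\Phi)$, then $\lambda^\tau(w)\le\max_ew_eu_e$ for every $\tau$.*

*Proof.* A Minkowski convex combination of consistent boxes is consistent, because the factors are convex. An extension of a path vector is a consistent box consisting of one point. Finally, let $I$ witness $u\in\mathcal U(\Phi)$. By induction on $\tau$, all messages to and from $j$ are at most $\max_ew_eu_e$ on $I_j$. □

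To show that $\mathcal U(\Phi)$ is testable, we must round real numbers without accumulating error around cycles. The next lemma does this. For functions on a finite set $U$, let $\|\cdot\|$ denote the supremum norm.

**Lemma 7** *Let $(f_r)$ be a family of at most $S$ functions $U\to[-\Lambda,1]$, where $\Lambda\ge1$, and let $\eta>0$. There is a rooted tree on the indices, of depth at most $\log S$, with the following property.*

*Define the increment of $r$ as $f_r-f_{\mathrm{parent}(r)}$, or as $f_r$ at the root. Replace each increment $g$ by any $\widehat g$ with $\|\widehat g-g\|\le2\eta\|g\|$, and let $\widehat f_r$ be the sum of the new increments from the root to $r$. Then there are constants $c_r$ such that the functions $f_r^*=\widehat f_r+c_r$ satisfy:*

*(a) $\|f_r^*-f_r\|\le8\eta S^4\Lambda$;*

*(b) for every probability vector $(p_{r'})$, if $f_r\le\sum_{r'}p_{r'}f_{r'}$ on $U$, then $f^*_r\le\sum_{r'}p_{r'}f^*_{r'}$ on $U$.*

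*Proof.* Start with singleton trees, and process the pairs $\{r,r'\}$ in nondecreasing order of $\|f_r-f_{r'}\|$. Whenever a pair meets two different trees, attach the root of the smaller tree to the root of the larger. The final depth is at most $\log S$.

If an edge is created at distance $\theta$, its ends are joined by a chain of fewer than $S$ processed pairs, so its increment has norm at most $S\theta$. The tree path between $r$ and $r'$ is complete once this pair has been processed. Hence
$$\|(\widehat f_r-f_r)-(\widehat f_{r'}-f_{r'})\|\le2\eta S^2\|f_r-f_{r'}\|. \tag{4}$$

Put $\Psi(f)=\sum_{r}\|(f-f_r)^+\|$ and $c_r=2\eta S^3\Psi(f_r)$. Since $\|\widehat f_r-f_r\|\le4\eta S\Lambda$ and $0\le\Psi(f_r)\le2S\Lambda$, we obtain (a).

For (b), let $\omega=\sum_{r'}p_{r'}\|(f_{r'}-f_r)^+\|$. At each point of $U$, the terms $p_{r'}(f_{r'}-f_r)$ have a nonnegative sum, and their positive parts add up to at most $\omega$. Each term therefore has absolute value at most $\omega$, so $\sum_{r'}p_{r'}\|f_{r'}-f_r\|\le S\omega$. By (4),
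$$\sum_{r'}p_{r'}\widehat f_{r'}-\widehat f_r\ge-2\eta S^3\omega .$$
Every summand of $\Psi$ is convex and nondecreasing, so it contributes a nonnegative amount to $\sum_{r'}p_{r'}\Psi(f_{r'})-\Psi(f_r)$. The summand with index $r$ contributes exactly $\omega$. Thus $\sum_{r'}p_{r'}c_{r'}-c_r\ge2\eta S^3\omega$, and (b) follows. □

**Lemma 8** *Let $\Phi$ have scalar variables, size $N\ge2$ and width $\Delta$, and let $0<\delta<1$. Then $\mathcal U(\Phi)$ is $(M,\delta)$-testable with $\log M=O(\Delta\log N\log(N/\delta))$.*

*Proof.* Fix a nonempty finite set $U\subseteq\mathcal U(\Phi)$, and put
$$S=2N+1,\quad\kappa=\frac\delta4,\quad\Lambda=\frac S\kappa,\quad\eta=\frac{\kappa}{8S^4\Lambda},\quad q=(\Delta+3)(\lfloor\log S\rfloor+1).$$

*Step 1: Describing consistency by sparse inequalities.* Replace each linear factor by a chain that computes its partial sums and constrains the last one. This leaves $\mathcal U(\Phi)$ unchanged. A consistent box extends to the chain by giving each partial sum its range over $K_\alpha\cap I_\alpha$. Conversely, in a consistent box for the chain, any value of one variable extends along the chain one factor at a time. There are now at most $N$ variables, and every factor has dimension at most $\Delta$.

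For each $u\in U$, fix a witnessing box $I(u)$. Replace each $K_\alpha$ by the convex hull of finitely many of its points, chosen to support all interval endpoints of these boxes. The boxes $I(u)$ remain consistent, and no inconsistent box becomes consistent.

For a *coordinate* $i=(j,\pm)$, write $y_i=\pm y_j$. Encode a box by the vector $z$ with $z_i=\max_{y\in I}y_i$. A *rule* is an inequality $a\cdot z\le\beta$ with at most $\Delta+1$ nonzero coefficients, of which at most one is positive. The coordinate with the positive coefficient, if there is one, is the *head* of the rule.

A vector $z$ encodes a consistent box exactly when $z_{j+}+z_{j-}\ge0$, $z_{e+}\le1$ and $z_{e-}\le0$ for all $j$ and $e$, and, for every factor $\alpha$ and every coordinate $i$ of $\alpha$,
$$\text{some }y\in K_\alpha\text{ has }y_i\ge z_i\text{ and }y_l\le z_l\text{ for all other coordinates }l\text{ of }\alpha. \tag{5}$$
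For sufficiency, use the segment between the witnesses for $(j,+)$ and $(j,-)$.

By Helly's theorem in the affine hull of $K_\alpha$, it is enough to impose at most $\Delta+1$ of the inequalities in (5) at a time. Each such choice defines a nonempty polyhedron in $z$ that depends on at most $\Delta+1$ coordinates. It is preserved by decreasing $z_i$ and by increasing the other coordinates. Hence the consistent boxes are described by finitely many rules.

*Step 2: The circuit.* Let $Z$ be the convex hull of the encodings of the boxes $I(u)$, and let $z^\circ$ be its centroid. Let $z(u)\in Z$ be $1-\kappa$ times the encoding of $I(u)$, plus $\kappa z^\circ$. Then
$$z_{e+}(u)\le u_e+\kappa. \tag{6}$$
Since $\dim Z\le S-1$, the Minkowski–Radon inequality [17] gives $f(z^\circ)\le\max_Zf-(\max_Zf-\min_Zf)/S$ for every affine $f$. Thus $f(z(u))\le(1-\kappa/S)\max_Zf+(\kappa/S)\min_Zf$, and
$$\max_Zf\le1\ \text{ and }\ \min_Zf<-\Lambda\quad\Longrightarrow\quad f(z(u))\le0\ \text{ for all }u\in U. \tag{7}$$

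Call a function on $U$ *simple* if it is an affine function of at most three coordinates of $z(u)$. For each triple of coordinates, these functions form a space of dimension at most $4$. Choose an $\eta$-net of its unit ball with at most $(3/\eta)^4$ elements. The elements of these nets are the *queries*, and the *answer* of $u$ to a query $g$ is $\eta\lfloor g(u)/\eta\rfloor$. Every simple function $f$ is approximated within $2\eta\|f\|$ by $\|f\|$ times the answer to one query.

A *record* is a set of at most $q$ queries, together with the answers given by some $u\in U$. We say that such a $u$ *realizes* the record. For $v\in\mathbb R_+^E$, a family of records is *$v$-closed* if

1. for each of its records and each arc $e$, some $u$ realizing the record has $u_e\le v_e$;
2. it is closed under deleting queries;
3. each of its records with fewer than $q$ queries can be extended within the family to any further query.

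The circuit accepts $v$ if there is a nonempty $v$-closed family. This is the usual local consistency test [9]. Condition 1 is a conjunction of threshold tests on $v$. The largest closed family is found by repeatedly deleting records that violate a condition, and the survival of a record is a monotone function of the previous round. There are $(N/\delta)^{O(q)}$ records, and at most that many rounds are needed. The circuit therefore has the required size.

It accepts every $u\in U$, because the records realized by $u$ form a $u$-closed family. It remains to show that it rejects $v$ when $v+\delta\mathbf 1\notin\mathcal U(\Phi)$. Fix such a $v$.

*Step 3: Turning infeasibility into a Markov chain.* The rules of Step 1, together with the *input rules* $z_{e+}\le v_e+\delta$, have no solution. By Farkas' lemma and Carathéodory's theorem, there are positive multiples $a_r\cdot z\le\beta_r$ $(r\in R)$ of some of them such that
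$$\sum_ra_r=0,\qquad\sum_r\beta_r=-1,$$
and the vectors $(a_r,\beta_r)$ are linearly independent. At least one is an input rule, since the others hold on $Z$.

The only linear dependencies among the $a_r$ have all coefficients equal. Hence $|R|$ exceeds the number of coordinates that occur by at most one, and $|R|\le S$. Every coordinate that occurs is the head of some rule. Consequently, any $\Delta+1$ coordinates are the heads of at most $\Delta+2$ rules.

Write $a^-=\max\{-a,0\}$. If $r$ has head $i$, put $g_r(z)=a_{ri}z_i$ and $\Pi_{rr'}=a^-_{r'i}/\sum_{r''}a^-_{r''i}$. If $r$ has no head, put $g_r=0$ and $\Pi_{rr}=1$, with the rest of the row zero. The matrix $\Pi$ is stochastic, and $\sum_ra_r=0$ gives
$$a_r\cdot z=g_r(z)-\sum_{r'}\Pi_{r'r}\,g_{r'}(z). \tag{8}$$
If $\Pi\xi=\xi$, then (8) yields $\sum_r\xi_ra_r=0$, so $\xi$ is constant. Thus $\Pi$ has just one recurrent class. Fix a rule $o$ in it. A rule without a head, if there is one, must be $o$.

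Every rule reaches $o$ under $\Pi$. Hence, for each vector $\zeta$, the system
$$X_r=\zeta_r+\sum_{r'\ne o}\Pi_{r'r}X_{r'}\qquad(r\in R) \tag{9}$$
has a unique solution $\Gamma\zeta$, where $\Gamma\ge0$ is given by the Neumann series. Summing (9) over $r$ gives $(\Gamma\zeta)_o=\sum_r\zeta_r$.

Let $X(z)=\Gamma(a_r\cdot z-\beta_r)_{r\in R}$. Let $W=\Gamma\mu$, where $\mu_r$ is the coefficient of the head if $r$ is an input rule, and $0$ otherwise. Then $X_o=1$ and $W_o>0$. By (8),
$$X(z)=g(z)-\Gamma\big(\beta_r+\Pi_{or}\,g_o(z)\big)_{r\in R},$$
so $X_r$ is an affine function of the heads of $r$ and $o$ alone. If $W_r=0$, then row $r$ of $\Gamma$ vanishes on the input rules, and so $X_r\le0$ on $Z$.

Call $r$ a *state* if $W_r>0$, and put $f_r=X_r/W_r+\delta$. Then $f_o$ is a constant greater than $\delta$. If $r$ is the input rule of $e$, column $r$ of $\Pi$ is zero, and
$$f_r=z_{e+}-v_e. \tag{10}$$
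For any other state $r$, put $p_{rr'}=\Pi_{r'r}W_{r'}/W_r$ for the states $r'\ne o$. By (9), this is a probability vector, and
$$f_r\le\sum_{r'}p_{rr'}f_{r'}\quad\text{on }Z. \tag{11}$$
At most $\Delta+2$ of the $p_{rr'}$ are positive; we call these $r'$ the *successors* of $r$. The Neumann series for $W_r>0$ shows that every state reaches an input rule through successors. By (10), (11) and the maximum principle, $f_r\le1$ on $Z$.

Now regard each $f_r$ as the function $u\mapsto f_r(z(u))$ on $U$. Call $r$ *void* if $\min_Zf_r<-\Lambda$, and in that case replace $f_r$ by $0$. By (7), this does not decrease it. Call the void states and the input rules *terminal*. All the $f_r$ now take values in $[-\Lambda,1]$, and (11) holds on $U$ at every nonterminal state. The $f_r$ and their pairwise differences are simple.

*Step 4: The circuit rejects $v$.* Apply Lemma 7, approximating each increment by one query. Each $f_r^*$ is then determined by the answers to a set $\mathcal T_r$ of at most $\lfloor\log S\rfloor+1$ queries. We have $\|f^*_r-f_r\|\le\kappa$, and the $f_r^*$ satisfy (11) on $U$ at every nonterminal state.

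Suppose that a nonempty $v$-closed family exists. By conditions 2 and 3, it contains a record on each $\mathcal T_r$. Among all pairs consisting of a state $r$ and such a record, choose one that maximizes the value of $f_r^*$. Subject to this, minimize the distance from $r$ to a terminal state.

If $r$ is not terminal, extend the record within the family to the queries of all its successors. This uses at most $q$ queries. The extended record is realized by some $u\in U$, so (11) applies to the values of $f^*$ that it determines. By maximality, every successor has the same value as $r$. One successor is closer to a terminal state, a contradiction.

Thus $r$ is terminal. Its value is at least $f_o-\kappa$, so every $u$ realizing its record has $f_r(u)\ge f_o-2\kappa>2\kappa$. Hence $r$ is not void, and it is the input rule of some arc $e$. By (6) and (10), every such $u$ has $u_e>v_e$. This contradicts condition 1. □

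### 4.3. The lower bound

**Proof of Theorem 1:** Let $k=2^D$ be the largest power of two with $2k^8+2\le n$, and put $\delta=k^{-D}/D$. Then $k\ge n^{1/8}/4$ and $\log(1/\delta)=O(\log^2n)$. Since $k^D=2^{D^2}\ge n^{(\log n)/64-1/2}$, we have $3n^2k^{-D}\le n^{-c\log n}$ for large $n$.

It suffices to find a cut $A$ such that the indicator $w$ of $\partial A$ satisfies
$$\lambda^\tau(w)\le3k^{-D} \tag{12}$$
in the stated range of $\tau$. Indeed, $\mathrm{OPT}(w)\ge n^{-2}$, and $b_e^\tau\ge\phi_e$ gives $\widehat x_e^{\,\tau}\le\lambda^\tau(w)$ on $\partial A$.

If all variables are scalar, Lemma 8 applies with $\log M=O(n^{3c})\le k$. Lemma 6 and Theorem 3 then give (12) for every $\tau$.

Now suppose that there are vector variables, and put $T=\lfloor2^{n^c}\rfloor$. Fix an extension of each path vector, and let $Y$ be the convex hull of these extensions. Write $Y_j$ and $Y_\alpha$ for its projections, so that $Y_\alpha\subseteq K_\alpha$.

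For each vector variable $j$, John's theorem provides coordinates on the affine hull of $Y_j$ in which $\mathbb B\subseteq Y_j\subseteq\Delta\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. For each such $j$, choose a point of $Y$ whose $j$-th component is $0$, and let $y^\circ$ be the average of these points. Then $y_j^\circ+N^{-1}\mathbb B\subseteq Y_j$ for every vector variable $j$.

Put $\gamma=\delta/(2\Delta NT)$. Choose a $\gamma$-net $\Theta_j$ of the unit sphere with at most $(3/\gamma)^\Delta$ elements. Form a scalar model $\Phi'$ as follows.

- Replace each vector variable $j$ by the scalars $\langle\theta,y_j\rangle$, $\theta\in\Theta_j$. Add a factor confining them to the image of $Y_j$.
- Replace each nonlinear factor $K_\alpha$ by the image of $Y_\alpha$.
- Keep the linear factors.

This model has width at most $\Delta$, and its size $N'$ satisfies $\log N'=O(n^{2c})$. Lemma 8 applies with $\log M=O(n^{5c})\le k$. By Lemma 6 and Theorem 3, there are a cut $A$ and a consistent box $I'$ of $\Phi'$ with $\max I'_e\le2k^{-D}$ on $\partial A$.

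For scalar $j$, put $I_j=I'_j$. For vector $j$, put
$$I_j=\{y\in Y_j:\ \langle\theta,y\rangle\in I'_{j,\theta}\text{ for all }\theta\in\Theta_j\},$$
which is nonempty by consistency.

Fix $j\in\alpha$, and let $J=\mathrm{proj}_j(K_\alpha\cap I_\alpha)$. If $j$ is scalar, then $J=I_j$. Otherwise, $J$ contains the compact convex set $\mathrm{proj}_j(Y_\alpha\cap I_\alpha)$. By consistency of $I'$, this set has the same maximum as $I_j$ in each direction of $\Theta_j$. Both sets lie in $\Delta\mathbb B$, so their support functions differ by at most $2\Delta\gamma$ on the unit sphere. Hence $I_j\subseteq J+2\Delta\gamma\mathbb B$. In either case,
$$(1-\delta)I_j+\tfrac\delta T\,y^\circ_j\subseteq(1-\delta)J+\tfrac\delta T\,Y_j. \tag{13}$$

For $0\le\tau\le T$, define the nonempty sets
$$Z_j^\tau=(1-\delta)I_j+\delta\left(1-\tfrac\tau T\right)Y_j+\delta\,\tfrac\tau T\,y_j^\circ ,$$
which decrease with $\tau$. By (13) and the convexity of $K_\alpha$,
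$$Z_j^\tau\subseteq\mathrm{proj}_j\big(K_\alpha\cap Z_\alpha^{\tau-1}\big)\qquad(1\le\tau\le T).$$

Let $w$ be the indicator of $\partial A$. Then $\phi_j\le2k^{-D}+\delta\le3k^{-D}$ on $Z_j^0$. By induction, $m^\tau_{j\to\alpha}\le3k^{-D}$ on $Z_j^{\tau-1}$ and $m^\tau_{\alpha\to j}\le3k^{-D}$ on $Z_j^\tau$. This proves (12) for $\tau\le T$. □

### 4.4. The upper bound

**Proof of Theorem 2:** We use the standard repeated squaring recursion for reachability. Let $L=\lceil\log n\rceil$. Add to the equations in (1) the following variables and linear factors, for $a,b,i\in V$ and $1\le d\le L$:
$$y^0_{ab}\le x_{ab}\ \ (a\ne b),\qquad y^0_{aa}\le1,$$
$$y^d_{aib}\le y^{d-1}_{ai},\qquad y^d_{aib}\le y^{d-1}_{ib},\qquad y^d_{ab}\le\sum_{i\in V}y^d_{aib},\qquad y^L_{st}\ge1 .$$
The size is $O(n^3\log n)$.

Given $u\in[0,1]^E$, let $\bar y(u)$ be obtained by setting $x=u$ and then giving each new variable, level by level, the least of its upper bounds. If $u$ is a path vector, then $\bar y^L_{st}(u)\ge1$. The factor graph is therefore a model.

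Let $\tau\ge2L+1$ and $\lambda>\lambda^\tau(w)$. Put $u_e=\min\{1,\lambda/w_e\}$, with $u_e=1$ if $w_e=0$. By induction on $d$, from iteration $2d+1$ onwards, the message sent to $y^d_{ab}$ by the factor that bounds it from above is at least $\lambda$ at every value exceeding $\bar y^d_{ab}(u)$. The factor $y^L_{st}\ge1$ sends $+\infty$ at every value below $1$. If $\bar y^L_{st}(u)<1$, the belief of $y^L_{st}$ would thus be at least $\lambda$ everywhere, contrary to the choice of $\lambda$. Hence $\bar y^L_{st}(u)\ge1$.

Whenever $\bar y^d_{ab}\ge\theta$ with $d\ge1$, some vertex $i$ has $\bar y^{d-1}_{ai}\ge\theta/n$ and $\bar y^{d-1}_{ib}\ge\theta/n$. Descending to level $0$, we obtain an $s$–$t$ walk, and hence a path, on which $u_e\ge n^{-L}$. Its arcs have weight at most $n^L\lambda$, so $\mathrm{OPT}(w)\le n^L\lambda$. Letting $\lambda$ decrease to $\lambda^\tau(w)$ completes the proof. □

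## 5. Conclusion

Min-max BP is exact for $\mathcal{WMMF}$ when the optimum is unique [8]. Without this assumption, its best approximation ratio for unit flows, over weight-independent convex models of size $2^{n^c}$ and width $n^c$, is $n^{\Theta(\log n)}$. Repeated squaring attains this order with polynomial size and logarithmically many iterations. Within the stated size and width, the order cannot be improved by unlimited iterations on scalar variables, or by $2^{n^c}$ iterations on vector variables.

The lower bound concerns one run of BP. It does not cover nonconvex factors, models chosen after the weights are known, or procedures that fix variables and restart, such as the approximation scheme in [10]. We have not optimized the constant $c$. It remains open whether the bound on the number of iterations can be removed for vector variables.
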